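# The Worst Equilibrium of Optimal Priority Prices: A Tight 1 − ρ Welfare Guarantee for Job Offloading to a Preemptive M/M/1 Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server can steer selfish users to socially optimal offloading by broadcasting a price and an expected delay for each priority class. We ask what the prices guarantee alone, when users respond to the delays they experience and may settle at any equilibrium. The server is a preemptive M/M/1 queue with $K$ classes. There are $K$ types of users, with concave utilities and linear delay costs, who take prices and delays as given. We prove that under the optimal (marginal-cost) prices every equilibrium attains at least a fraction $1-\rho$ of the optimal welfare, where $\rho$ is the server utilization at the optimum. This fraction is best possible for every $K\ge2$, every $\rho\in(0,1)$ and all distinct positive delay weights. We also show that pricing for a lighter load, with a flat surcharge, guarantees more than 38% of the optimal welfare in every equilibrium at any utilization. Finally, even for two types, no fixed number of priced classes suffices on all instances to make the optimum the only equilibrium outcome.

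**Index Terms:** Multi-access edge computing, priority pricing, multiple equilibria, price of anarchy.

## I. Introduction

In multi-access edge computing (MEC), end devices offload jobs to a server at an access point (AP). The server has limited capacity, so each offloaded job delays others, and some applications suffer more from delay than others do. Priority pricing addresses both issues. The AP offers several priority classes and charges each job for the delay cost it imposes.

Li, Siew, Quek and Chen [1] develop such a mechanism for two preemptive classes. Their AP broadcasts two signals per class, a price and an expected delay. Users who believe both signals choose the socially optimal classes and offloading rates, and the announced delays then come true.

Only the first signal is enforceable. The AP collects the price, but the delay is a prediction of how users will behave. If users coordinate on other classes, the same prices can support different delays, which are equally self-fulfilling. This paper determines how much welfare the optimal prices guarantee when the delay signal is absent or ignored.

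### A. Related works and main contributions

The optimality and incentive compatibility of marginal-cost priority prices go back to Mendelson and Whang [2]. Their result, like that of [1], shows that the optimum is *an* equilibrium. It is well known that the purchase of priority can have several equilibria [3], [4]. Cao, Wang and Xie [5] study the number and stability of equilibrium delays for two classes and heterogeneous delay costs. Haviv and Winter [6] design priority charges that maximize worst-equilibrium *revenue*. Hassin [7] obtains optimal joining rates from a continuum of priority levels, whereas our menus are finite.

The closest worst-case welfare bound is that of Chamberlain and Starobinski [8]. They bound the price of anarchy by $4/3$ in a two-class preemptive M/G/1 queue with identical customers and a fixed arrival rate. With exponential service, every state of their model is optimal, so the losses studied here do not arise. Wu, Bui and Johari [9] bound the inefficiency of bidding for processor shares in heavy traffic. Outside queueing, Babaioff, Mundel and Nisan [10] study the worst equilibrium under Pigouvian taxes with nonconvex externalities. Li, Skopalik and Uetz [11] show that marginal-cost fees for priority lanes make every equilibrium optimal in a routing model with linear latencies. We know of no earlier welfare guarantee for all equilibria under the prices of [1], [2].

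The contributions are as follows. All concern the model of Sections II and III.

1. *Optimal prices.* Every equilibrium retains a fraction $1-\rho$ of the optimal welfare, for any number of types and any concave utilities (Theorem 1). For $K\ge2$ this is tight, through equilibria that all user types prefer to the optimum (Theorem 2).
2. *Other prices.* The same $K$ classes can be priced so that every equilibrium retains at least $(3-\sqrt5)/2\approx0.382$ of the optimal welfare (Theorem 3). No fixed number of classes always eliminates the suboptimal equilibria while keeping an optimal one (Theorem 4).

Our proofs split welfare into revenue and user surplus and compare with deviations, a standard device in mechanism design [12], [13]. The difficulty here is that a deviating user faces an equilibrium delay that the prices do not determine.

## II. Edge Computing System Model

We use the model of [1], with $K$ user types in place of two and with general concave utilities.

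### A. Users and offloading demand

A job of type $k$ costs its owner $c_k$ per unit of time at the AP, where $c_1>\dots>c_K>0$. Put $c_{K+1}=0$ and $\delta_k=c_k-c_{k+1}$.

When the users of type $k$ offload at total rate $\lambda\in[0,\bar\lambda_k]$, their total utility, before edge delay and payment, is $V_k(\lambda)$. We assume only that $V_k$ is continuous and concave, with $V_k(0)=0$. For example, $V_k$ may aggregate individual savings over local computing, as in [1].

Users take prices and delays as given. If each job costs $\pi$ in payment and delay together, type $k$ chooses a rate attaining its *surplus*

$$S_k(\pi)=\max_{0\le\lambda\le\bar\lambda_k}\{V_k(\lambda)-\pi\lambda\}\ge0 .$$

### B. Computation model

Offloaded jobs arrive as Poisson streams. Service times are exponential with a common mean, which we take as the unit of time. There are $K$ priority classes, except in Theorem 4. A class with a smaller index preempts one with a larger index, and each class is served first-come first-served.

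An *allocation* specifies the rate $z_{ki}\ge0$ of type $k$ in class $i$. We require $\hat\lambda_k:=\sum_i z_{ki}\le\bar\lambda_k$ and a total rate below 1. Let $L_i$ be the total rate in classes $1,\dots,i$, with $L_0=0$. The mean time that a class-$i$ job spends at the AP is [14]

$$\hat D_i=y_{i-1}y_i,\qquad y_i=\frac1{1-L_i}. \tag{1}$$

For an empty class, this is the delay of a single job that enters it. The social welfare is

$$\hat W=\sum_kV_k(\hat\lambda_k)-\sum_{k,i}c_kz_{ki}\hat D_i. \tag{2}$$

## III. Equilibrium Model and Problem Formulations

Given class prices $p_i$ and an allocation, the *full price* of type $k$ is

$$\hat\pi_k=\min_i\,(p_i+c_k\hat D_i). \tag{3}$$

A class attaining this minimum is *best* for type $k$. The allocation is an **equilibrium** if every type uses only its best classes and $\hat\lambda_k$ attains $S_k(\hat\pi_k)$. In an equilibrium with revenue $\hat R=\sum_{k,i}p_iz_{ki}$,

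$$\hat W=\sum_kS_k(\hat\pi_k)+\hat R. \tag{4}$$

### A. Problem formulations

By the $c\mu$ rule [14], the delay cost of given rates $\lambda_1,\dots,\lambda_K$ is minimized by placing type $k$ in class $k$, however many classes are available. For this assignment write

$$\Lambda_k=\sum_{j\le k}\lambda_j,\qquad u_k=\frac1{1-\Lambda_k},\qquad D_k=u_{k-1}u_k,$$

$$N_k=\lambda_kD_k=u_k-u_{k-1},\qquad C_k=c_kN_k,$$

where $\Lambda_0=0$ and $u_0=1$. The total delay cost is $\sum_kC_k=\sum_m\delta_m(u_m-1)$.

**Social Problem:**

$$W^\star=\max_{0\le\lambda_k\le\bar\lambda_k,\ \Lambda_K<1}\ \sum_kV_k(\lambda_k)-\sum_m\delta_m(u_m-1). \tag{5}$$

The objective is strictly concave and tends to $-\infty$ as $\Lambda_K\to1$, so it has a unique maximizer. From now on $\lambda_k,\Lambda_k,u_k,D_k,N_k,C_k$ refer to this maximizer, and $\rho=\Lambda_K$.

The marginal delay costs and the **optimal prices** are

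$$\pi_k=\sum_{m\ge k}\delta_mu_m^2,\qquad p_k^\star=\pi_k-c_kD_k. \tag{6}$$

For $K=2$ these are the prices of [1]. The first-order condition for (5) says that $\lambda_k$ attains $S_k(\pi_k)$. Since $u_m^2\le D_j$ for $m<j$ and $u_m^2\ge D_j$ for $m\ge j$, we also have

$$\pi_k\le\pi_j+(c_k-c_j)D_j=p_j^\star+c_kD_j\qquad\text{for all }j,k. \tag{7}$$

Thus the optimum is an equilibrium under $p^\star$, as in [1], [2]. With $p^\star_{K+1}=C_{K+1}=0$, direct substitution gives the price gaps and the revenue at the optimum:

$$p_k^\star-p_{k+1}^\star=u_k(C_k+C_{k+1}),\qquad R^\star=\sum_m\delta_m(u_m-1)^2. \tag{8}$$

**Worst-Equilibrium Problem:** Find the largest fraction of $W^\star$ that is attained by every equilibrium under $p^\star$, and decide whether other prices can guarantee more.

## IV. Welfare Guarantees of Priority Prices

We first solve the Worst-Equilibrium Problem for the optimal prices and then turn to other prices.

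### A. The exact guarantee of the optimal prices

**Theorem 1.** *For any $K$, any delay weights and any utilities as in Section II, every equilibrium under $p^\star$ satisfies*

$$\hat W\ge(1-\rho)\,W^\star. \tag{9}$$

*Proof:* See Appendix A. ∎

*Remark 1:* The guaranteed fraction is the probability that the server is idle at the optimum. It does not deteriorate with $K$ or with $c_1/c_K$. In particular, the delay broadcast is worth at most $\rho W^\star$.

An equilibrium can lose welfare in two ways. Delay-sensitive users may move to a cheap class and offload too much, or tolerant users may crowd into an expensive class. With many classes, both can happen in different parts of the menu. The proof groups the types whose full price has risen into blocks and charges the loss of each block to a separate part of the revenue.

**Theorem 2.** *Fix $K\ge2$, weights $c_1>\dots>c_K>0$, a value $\rho\in(0,1)$ and $\varepsilon>0$. There are strictly concave, continuously differentiable utilities with optimal utilization $\rho$, and an equilibrium under $p^\star$, such that:*

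1. *every type strictly prefers class 2 to all other classes;*
2. *every type has a strictly lower full price than at the optimum;*
3. $\hat W<(1-\rho+\varepsilon)W^\star$.

*Proof:* See Appendix B. ∎

*Remark 2:* Over concave utilities, the price of anarchy of optimal priority pricing is therefore exactly $1/(1-\rho)$ for every $K\ge2$. By property 2, users have a reason to coordinate on the bad equilibrium, because the entire loss falls on the AP. In these instances all optimal rates are interior, so $V_k'(\lambda_k)=p_k+c_kD_k$ pins down the prices. Hence no other $K$ prices that support the optimum can improve the bound.

### B. Prices with a guarantee at every load

The bound (9) vanishes in heavy traffic. The AP can avoid this by aiming at a lighter load. For $\gamma\ge0$, let $p^{\star,\gamma}$ be the optimal prices for the utilities $V_k(\lambda)-\gamma\lambda$. The *surcharged prices* are $p_k^{\star,\gamma}+\gamma$.

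**Theorem 3.** *For any instance as in Section II, let $q=2/(1+\sqrt{1+4\rho})$. There is a $\gamma\ge0$ such that the surcharged prices have an equilibrium, and each of their equilibria satisfies*

$$\hat W\ \ge\ \max\{1-\rho,\ q^2\}\,W^\star\ \ge\ \frac{3-\sqrt5}{2}\,W^\star .$$

*Proof:* See Appendix C. ∎

One might hope to remove the bad equilibria altogether by offering a few more classes. The next result rules this out.

**Theorem 4.** *For every $n\ge2$ and all $c_1>c_2>0$, there is an instance with two types and linear utilities with the following property. Any prices for $n$ classes that have an equilibrium of welfare $W^\star$ also have an equilibrium of smaller welfare, in which all offloaded jobs share one class.*

*Proof:* See Appendix D. ∎

## V. Numerical Results

The following example can be checked by hand. We use the weights $c_1=0.9$ and $c_2=0.1$ from [1]. Let $V_1$ have slope $15.3$ up to rate $0.75$ and slope $12.2$ from there to rate 1. Let $V_2$ have slope $2.5$ up to rate $0.05$ and slope $1.8$ from there to rate 1. The optimal rates are $(0.75,\,0.05)$, so $\rho=0.8$, and $p^\star=(11.7,\,0.5)$. These prices support both columns below.

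| | Optimal equilibrium | All jobs in class 2 |
|---|---|---|
| Utilization | $0.8$ | $12/13$ |
| Class delays | $(4,\ 20)$ | $(1,\ 13)$ |
| Cost to type 1 in classes 1, 2 | $(15.3,\ 18.5)$ | $(12.6,\ 12.2)$ |
| Cost to type 2 in classes 1, 2 | $(12.1,\ 2.5)$ | $(11.8,\ 1.8)$ |
| User surplus | $0$ | $2.36$ |
| Revenue | $8.8$ | $\approx0.46$ |
| Welfare | $8.8$ | $\approx2.82$ |

The second equilibrium retains about 32% of the optimal welfare, against the 20% guaranteed by Theorem 1. For the same instance, the prices of Theorem 3 guarantee at least 43% in every equilibrium.

## VI. Conclusion

For a preemptive M/M/1 edge server with delay-taking users and concave utilities, optimal priority prices guarantee the fraction $1-\rho$ of the optimal welfare, and with two or more types they guarantee no more. Announcing delays therefore matters little in light traffic but can account for almost all of the welfare in heavy traffic. Surcharged prices restore a constant guarantee. We do not claim that the constant in Theorem 3 is optimal, and we leave open both its best value and the extension to non-preemptive or non-exponential service.

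## Appendix A: Proof of Theorem 1

Fix an equilibrium under $p=p^\star$ and put $\Delta_k=\hat\pi_k-\pi_k$. Call type $k$ *harmed* if $\Delta_k>0$. Write $a^+=\max\{a,0\}$.

### (1) The order of types across classes

Type $k$ can always choose class $k$, so

$$\Delta_k\le c_k(\hat D_k-D_k). \tag{10}$$

If class $i$ is best for type $k$ and class $j$ is best for type $k+1$, then (3) gives $\delta_k\hat D_i\le\hat\pi_k-\hat\pi_{k+1}\le\delta_k\hat D_j$. By (6), this is equivalent to

$$\delta_k(\hat D_i-u_k^2)\le\Delta_k-\Delta_{k+1}\le\delta_k(\hat D_j-u_k^2). \tag{11}$$

The optimality of $\lambda_k$ at $\pi_k$ and of $\hat\lambda_k$ at $\hat\pi_k$ gives

$$\Delta_k(\hat\lambda_k-\lambda_k)\le0. \tag{12}$$

**Lemma 1.**

*(a) If class $i$ is best for type $k$, then classes with index less than $i$ carry only types $\le k$, and classes with index greater than $i$ carry only types $\ge k$.*

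*(b) If $1\le h<K$, $\Delta_{h+1}\le0$ and $\Delta_h>\Delta_{h+1}$, then classes $1,\dots,h$ carry only types $\le h$.*

*Proof:* (a) Let $k<l$, let $i$ be best for $k$, and let $j$ be best for $l$. Adding the two optimality inequalities gives $\hat D_i\le\hat D_j$. Suppose that $j<i$. Then $y_{j-1}\le y_j\le y_{i-1}\le y_i$, so all four numbers are equal, and both classes are empty. This proves both assertions.

(b) Suppose that a class $j\le h$ is best for type $h+1$. By (7),

$$p_j+c_{h+1}\hat D_j=\hat\pi_{h+1}\le\pi_{h+1}\le p_j+c_{h+1}D_j .$$

Thus $\hat D_j\le D_j\le u_h^2$, and (11) gives $\Delta_h\le\Delta_{h+1}$, a contradiction. So all best classes of type $h+1$ have index greater than $h$, and (a) applies. ∎

### (2) Reduction to blocks of harmed types

Define

$$\sigma_k=u_{k-1}L_{k-1}+u_kL_k-1+\frac1{D_k},\qquad H_m=(\rho-\Lambda_m)(u_m-1)^2\ge0 .$$

Since $L_{k-1}+L_k\ge1-(1-L_{k-1})(1-L_k)=1-1/\hat D_k$,

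$$\sigma_k-(u_k-1)L_k\ \ge\ L_{k-1}+L_k-1+\frac1{D_k}\ \ge\ \frac1{D_k}-\frac1{\hat D_k}. \tag{13}$$

By (8),

$$\hat R=\sum_k(p_k-p_{k+1})L_k=\sum_kC_k(u_{k-1}L_{k-1}+u_kL_k).$$

Summation by parts also gives

$$\sum_kC_k\Big(1-\frac1{D_k}\Big)=\sum_kc_k(N_k-\lambda_k)=\sum_m\delta_m(1-\Lambda_m)(u_m-1)^2 .$$

Combining these with the formula for $R^\star$ yields

$$\hat R-(1-\rho)R^\star=\sum_kC_k\sigma_k+\sum_m\delta_mH_m. \tag{14}$$

The rate $\lambda_k$ is still available to type $k$, so $S_k(\hat\pi_k)\ge S_k(\pi_k)-\lambda_k\Delta_k$. Both surpluses are nonnegative. Hence $S_k(\hat\pi_k)-(1-\rho)S_k(\pi_k)$ is at least $-\lambda_k\Delta_k$, and it is also at least $-(1-\rho)\lambda_k\Delta_k$. Applying (4) to both equilibria and using (14), we obtain

$$\hat W-(1-\rho)W^\star\ge\sum_{\Delta_k\le0}\big(C_k\sigma_k-\lambda_k\Delta_k\big)+\sum_{\Delta_k>0}\big(C_k\sigma_k-(1-\rho)\lambda_k\Delta_k\big)+\sum_m\delta_mH_m. \tag{15}$$

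Every term of the first sum is nonnegative. If $\hat D_k\ge D_k$, then $\sigma_k\ge0$ by (13). If $\hat D_k<D_k$, then (10), (13) and $\hat D_k\ge1$ give

$$\lambda_k\Delta_k\le C_k\hat D_k\Big(\frac1{D_k}-\frac1{\hat D_k}\Big)\le C_k\Big(\frac1{D_k}-\frac1{\hat D_k}\Big)\le C_k\sigma_k .$$

A *block* is a maximal set $B=\{g+1,\dots,h\}$ of consecutive harmed types. We will prove that every block satisfies

$$(1-\rho)\sum_{k\in B}\lambda_k\Delta_k\ \le\ \sum_{k\in B}C_k\sigma_k+\sum_{m=\max\{g,1\}}^{h-1}\delta_mH_m. \tag{16}$$

The ranges of $m$ for distinct blocks are disjoint, so (15) and (16) imply the theorem.

### (3) An averaging inequality

For $U\ge1$ put

$$F_k(U)=(u_k-1)L_k-\Big(1-\frac1U\Big)\Big(\frac U{D_k}-1\Big)^+ .$$

**Lemma 2.** *If $\hat D_k\ge D_k$ for all $k$ with $g<k\le m$, then $\sum_{k=g+1}^mN_kF_k(u_m)\ge0$.*

*Proof:* Let $U=u_m$. We have $y_k^2\ge\hat D_k\ge D_k$, so the arithmetic-geometric mean inequality gives

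$$L_k\ge1-\frac1{\sqrt{u_{k-1}u_k}}\ge1-\frac12\Big(\frac1{u_{k-1}}+\frac1{u_k}\Big)\ge\frac{u_{k-1}+u_k-2}{2U}.$$

Therefore

$$N_k(u_k-1)L_k\ge\frac{u_k-1}U\int_{u_{k-1}}^{u_k}(w-1)\,dw\ge\frac1U\int_{u_{k-1}}^{u_k}(w-1)^2\,dw .$$

Moreover, $N_k(U/D_k-1)=\int_{u_{k-1}}^{u_k}(U/w^2-1)\,dw$. The sum in the lemma is thus at least $U^{-1}\int_{u_g}^Uf(w)\,dw$, where

$$f(w)=(w-1)^2-(U-1)\big(U/w^2-1\big)^+ .$$

The function $f$ is nondecreasing on $[1,U]$, and

$$\int_1^Uf(w)\,dw=\frac{(U-1)^3}3-(U-1)(\sqrt U-1)^2=(U-1)^3\Big(\frac13-\frac1{(\sqrt U+1)^2}\Big)\ge0 .$$

A nondecreasing function with nonnegative integral over $[1,U]$ has nonnegative integral over $[u_g,U]$. ∎

### (4) Proof of (16)

Fix a block $B$. By (10) and (13), every $k\in B$ has $\hat D_k>D_k$ and $\sigma_k\ge0$. Let

$$\tau=\sum_{k\le g}\hat\lambda_k,\qquad\kappa=1-\rho-\tau,$$

so that $\tau=0$ if $g=0$. We split the factor $1-\rho$ in (16) as $\tau+\kappa$ and use a different deviation for each part.

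*i) The part with factor $\tau$.* We claim that

$$\sum_{k\le m}\hat\lambda_k\le\Lambda_m+\frac\tau2\qquad(m\in B), \tag{17}$$

$$\tau\sum_{k\in B}\lambda_k\Delta_k\le\sum_{m=\max\{g,1\}}^{h-1}\delta_mH_m. \tag{18}$$

For $g=0$, (17) follows from (12), and (18) is trivial.

Let $g\ge1$, and let $j$ be the largest index of a best class of type $g$. By Lemma 1(a), types $\le g$ use only classes $\le j$. Since $\Delta_g\le0<\Delta_{g+1}$, (11) gives $\hat D_j<u_g^2$. Hence

$$\frac1{1-\tau}\le y_j\le\hat D_j<u_g^2. \tag{19}$$

It follows that $1-\tau>(1-\Lambda_g)^2$, so $\Lambda_g\ge\tau/2$. By (12), the left side of (17) is at most $\tau+\Lambda_m-\Lambda_g$. This proves (17).

A type $k\in B$ can choose class $j$, so $\hat\pi_k\le\hat\pi_g-(c_g-c_k)\hat D_j$. Using $\Delta_g\le0$, (6) and (19), we get

$$\Delta_k\le\sum_{m=g}^{k-1}\delta_m\Big(u_m^2-\frac1{1-\tau}\Big).$$

For every real $w$,

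$$(w-1)^2-\tau\Big(w^2-\frac1{1-\tau}\Big)=\frac{\big((1-\tau)w-1\big)^2}{1-\tau}\ge0 .$$

Thus $\tau\Delta_k\le\sum_{m=g}^{k-1}\delta_m(u_m-1)^2$. Multiply by $\lambda_k$, sum over $B$, and use $\Lambda_h-\Lambda_m\le\rho-\Lambda_m$. This proves (18).

If $\kappa\le0$, then (18) already implies (16). It remains to show, for $\kappa>0$, that

$$\kappa\sum_{k\in B}\lambda_k\Delta_k\le\sum_{k\in B}C_k\sigma_k. \tag{20}$$

*ii) A second bound on $\Delta_k$.* Put $\delta'_m=\delta_m$ for $m<h$ and $\delta'_h=c_h$. Then $c_k=\sum_{m=k}^h\delta'_m$ for $k\in B$. We construct classes $i(k,m)\le k$, for $g<k\le m\le h$, such that the classes with index less than $i(k,m)$ carry only types $\le m$, and

$$\Delta_k\le\sum_{m=k}^h\delta'_m\big(\hat D_{i(k,m)}-D_k\big). \tag{21}$$

First note that classes $1,\dots,h$ carry only types $\le h$. This is trivial if $h=K$, and it is Lemma 1(b) otherwise.

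Let $j_m$ be the smallest index of a best class of type $m$. By Lemma 1(a), classes with index less than $j_{m+1}$ carry only types $\le m$. Given $k\in B$, let $l$ be the smallest $m\in\{k,\dots,h\}$ such that $m=h$ or $j_{m+1}\ge k$. Set

$$i(k,m)=j_{m+1}\quad(k\le m<l),\qquad i(k,m)=k\quad(l\le m\le h).$$

The two preceding observations show that these classes have the required property. To obtain (21), add the inequalities $\hat\pi_m-\hat\pi_{m+1}\le\delta_m\hat D_{j_{m+1}}$ for $k\le m<l$ to the inequality $\hat\pi_l\le p_k+c_l\hat D_k$, and subtract $\pi_k=p_k+c_kD_k$.

*iii) A bound on each term of (21).* Fix $k\le m$ in $B$. Write $i=i(k,m)$, $x=y_{i-1}$, $y=y_i$ and $U=u_m$, so that $\hat D_i=xy$. We claim that

$$\sigma_k-\kappa\Big(\frac{xy}{D_k}-1\Big)\ge F_k(U). \tag{22}$$

If $xy\le D_k$, this follows from (13), because $\hat D_k>D_k$.

Suppose that $xy>D_k$. By step ii) and (17),

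$$\frac1x\ge\frac1U-\frac\tau2,\qquad\frac1y\ge1-\rho-\frac\tau2\ge\kappa .$$

These lower bounds are positive, since $\tau<1-\rho\le1/U$. Using $U(1-\rho)\le1$, we get

$$\frac U{xy}\ge\Big(1-\frac{U\tau}2\Big)\Big(1-\rho-\frac\tau2\Big)\ge1-\rho-\tau=\kappa .$$

Consequently $\kappa xy\le t:=\min\{x,U\}$, and

$$\kappa\Big(\frac{xy}{D_k}-1\Big)\le\frac t{D_k}-\frac t{xy}.$$

Since $i\le k$, we also have $L_{k-1}+L_k\ge2-1/x-1/y$. By the first inequality of (13), the left side of (22) is therefore at least

$$(u_k-1)L_k+1-\frac1x-\frac1y+\frac t{xy}-\frac{t-1}{D_k},$$

which equals

$$(u_k-1)L_k+\Big(\frac1t-\frac1x\Big)\Big(1-\frac ty\Big)-\Big(1-\frac1t\Big)\Big(\frac t{D_k}-1\Big).$$

The middle term is nonnegative because $t\le x\le y$. The subtracted term is at most $(1-1/U)(U/D_k-1)^+$ because $1\le t\le U$. This proves (22).

*iv) Summation.* Recall that $\lambda_kD_k=N_k$ and $C_k=N_k\sum_{m=k}^h\delta'_m$. By (21), (22) and Lemma 2,

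$$\sum_{k\in B}\big(C_k\sigma_k-\kappa\lambda_k\Delta_k\big)\ \ge\ \sum_{m\in B}\delta'_m\sum_{k=g+1}^mN_kF_k(u_m)\ \ge\ 0 .$$

This is (20). Adding (18) gives (16), and Theorem 1 follows. ∎

## Appendix B: Proof of Theorem 2

Let $u=1/(1-\rho)$, and choose $1<a=u_1<u_2<\dots<u_K=u$. These numbers define positive rates $\lambda_k$, and they define $\pi_k$ and $p_k=p_k^\star$ through (6). Put $y=a^2-a+1$.

As $a\uparrow u$, we have $C_k\to0$ for all $k\ge2$, so $p_2\to0$ by (8). Also $y\to u+(u-1)^2$. For $a$ close to $u$, it follows that

$$y>u,\qquad p_2<c_K(a-1).$$

Set $\hat\pi_k=p_2+c_ky$. Then $\hat\pi_k<c_ka^2\le\pi_k$. Since $y>u$, we can choose rates $\hat\lambda_k>\lambda_k$ with sum $1-1/y$.

Let $V_k$ have slope $\pi_k$ on $[0,\lambda_k]$ and slope $\hat\pi_k$ on $[\lambda_k,1]$. The rates $\lambda_k$ satisfy the first-order condition for (5). They are therefore optimal, and $p$ is the vector of optimal prices.

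Now put the rate $\hat\lambda_k$ of each type in class 2. The delay is $1$ in class 1, $y$ in class 2, and $y^2$ in every later class.

- Moving to class 1 saves at most $c_1(y-1)$ in delay cost. By (8), it adds $a(C_1+C_2)>c_1a(a-1)=c_1(y-1)$ to the price.
- Moving to a later class saves at most $p_2<c_K(a-1)$ in price. It adds at least $c_K(y^2-y)>c_K(a-1)$ in delay cost.

So every type strictly prefers class 2. Each $\hat\lambda_k$ attains $S_k(\hat\pi_k)$, and we have an equilibrium with properties 1 and 2.

Here $S_k(\pi_k)=0$ and $S_k(\hat\pi_k)=\lambda_k(\pi_k-\hat\pi_k)$. As $a\uparrow u$,

$$W^\star=R^\star\to c_1(u-1)^2,\qquad\hat W=\sum_k\lambda_k(\pi_k-\hat\pi_k)+p_2\Big(1-\frac1y\Big)\to\rho\,c_1(u-1).$$

The ratio tends to $\rho/(u-1)=1-\rho$, which gives property 3.

Finally, replace each $V_k'$ by a continuous, strictly decreasing function that equals $\pi_k$ at $\lambda_k$ and $\hat\pi_k$ at $\hat\lambda_k$. This preserves the optimum, the prices and the equilibrium. Such functions approximate the original step function arbitrarily well in $L^1[0,1]$, so property 3 can be preserved too. ∎

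## Appendix C: Proof of Theorem 3

We first bound the utilization of any equilibrium from below.

**Lemma 3.** *In an instance with optimal utilization $\rho\le3/4$, every equilibrium under $p^\star$ has $L_K\ge1-\sqrt{1-\rho}$.*

*Proof:* Let $h$ be the largest index with $\Delta_h\ge0$, or $h=0$ if there is none. By (12) and Lemma 1(b), the types $k>h$ offload at rates $\hat\lambda_k\ge\lambda_k$ and use only classes with index greater than $h$. Hence $L_K\ge L_h+\rho-\Lambda_h$.

If $h\ge1$, then (10) gives $y_h^2\ge\hat D_h\ge D_h\ge u_h$. With $s=1-\Lambda_h$, we thus have $L_h\ge1-\sqrt s$, which also holds for $h=0$. So $L_K\ge\rho+s-\sqrt s$. The function $s-\sqrt s$ is increasing on $[1/4,1]$, and $s\ge1-\rho\ge1/4$. The claim follows. ∎

If $q^2\le1-\rho$, take $\gamma=0$ and apply Theorem 1. Otherwise, let $r=1-q^2\in(0,\rho)$. Note that $\rho q^2=1-q$ and $q^2\ge(3-\sqrt5)/2$, so $r<3/4$.

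Let $W_\gamma^\star$ and $r(\gamma)$ be the optimal welfare and utilization for the utilities $V_k(\lambda)-\gamma\lambda$. For all $\gamma\ge0$ the maximizer is unique and lies in the compact set on which the objective of (5) is nonnegative. Hence $r(\gamma)$ is continuous. Also $r(0)=\rho$, and $0\le W^\star_\gamma\le W^\star-\gamma r(\gamma)$ shows that $r(\gamma)\to0$ as $\gamma\to\infty$. Choose $\gamma$ with $r(\gamma)=r$.

The equilibria of the original instance under the surcharged prices are exactly the equilibria of the modified instance under $p^{\star,\gamma}$. In particular, one exists. The original welfare of such an equilibrium exceeds its modified welfare by $\gamma L_K$. Applying Theorem 1 and Lemma 3 to the modified instance gives

$$\hat W\ge(1-r)W_\gamma^\star+\gamma\big(1-\sqrt{1-r}\big)=q^2\big(W_\gamma^\star+\gamma\rho\big)\ge q^2W^\star .$$

The last step holds because the original optimum has modified welfare $W^\star-\gamma\rho$. ∎

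## Appendix D: Proof of Theorem 4

Let $b=2nc_1/c_2$ and $u=2b-1$. Take $V_k(\lambda)=v_k\lambda$ on $[0,\bar\lambda_k]$, where

$$\bar\lambda_1=\frac1b-\frac1u,\qquad\bar\lambda_2=1-\frac1b,\qquad v_1=c_1u^2,\qquad v_2=v_1+(n+1)c_1u .$$

The marginal delay costs never exceed $c_1u^2$, so the unique maximizer of (5) offloads all jobs.

Suppose that prices $p_1,\dots,p_n$ have an equilibrium of welfare $W^\star$. Type 1 offloads in it, so $\min_jp_j\le v_1$. Choose $i$ to minimize $p_i+i\,c_1(u-1)$. Then

$$p_j-p_i\ge(i-j)\,c_1(u-1)\qquad\text{for all }j, \tag{23}$$

and in particular $p_i\le v_1+nc_1u$.

Let $y$ be the point of $[b,u]$ closest to $(v_1-p_i)/c_1$. Place all of type 2, together with a rate $1/b-1/y$ of type 1, in class $i$. The delay of class $i$ is then $y$. At the cost $p_i+c_1y$, the rate of type 1 is a best response by the choice of $y$. The rate of type 2 is a best response because $p_i+c_2y\le v_2$. By (23), no other class is better:

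- A class $j<i$ costs at least $c_1(u-1)$ more and saves at most $c_1(y-1)$ in delay cost.
- A class $j>i$ costs at most $nc_1(u-1)$ less and adds at least $c_2b(b-1)=nc_1(u-1)$ in delay cost.

So this allocation is an equilibrium. If $y<u$, its rates differ from the unique maximizer of (5). If $y=u$, its rates are optimal, but its delay cost exceeds the optimal one by $\delta_1\bar\lambda_1(u-u_1)>0$. In both cases $\hat W<W^\star$. ∎
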